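# SIMPLICIAL DECOMPOSITION WITH COLUMN DELETION CAN BE SLOWER THAN COMPLETE ENUMERATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We show that the worst-case number of major cycles of simplicial decomposition with deletion of zero-weight columns, for a convex quadratic program over a polytope with $m$ inequalities, is $2^{\Theta(m^2)}$. Such a polytope has at most $2^m$ faces. The examples are strictly convex and have data of polynomial length. They apply to the Von Hohenbalken algorithm, to the Van de Panne-Whinston method on the implicit formulation, and to Wolfe's least-distance algorithm. If the master problems are solved exactly, the lower bound persists when a column is deleted only after $2^{c_0m}$ idle cycles, for a fixed $c_0>0$. We obtain a corresponding bound for Dantzig-Wolfe decomposition.

**Key Words.** Quadratic programming, simplicial decomposition, column deletion, Dantzig-Wolfe decomposition, worst-case complexity.

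## 1. INTRODUCTION

Consider the convex quadratic program

$$\text{minimize } f(x)=c^Tx+\tfrac12x^TCx\quad\text{subject to } x\in X, \tag{1}$$

where $X$ is a polytope given by linear equations and $m$ linear inequalities, sign constraints included. A pivoting method may be applied either to (1) or to the *implicit formulation*

$$\text{minimize } f\Big(\sum_v\lambda_vv\Big)\quad\text{subject to }\sum_v\lambda_v=1,\ \lambda\ge0, \tag{2}$$

whose columns $v$ are the vertices of $X$ and are generated by linear programming. Pang (Ref. 1) proved that the Van de Panne-Whinston method (Ref. 2), applied to (2), has the same iterates as Von Hohenbalken's simplicial decomposition (Ref. 3). This extended a result of Cottle and Djang (Ref. 4) on the least-distance problem of Wolfe (Ref. 5). Pang also recorded an example, due to Djang, in which the formulations (1) and (2) lead to different iterates.

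This paper determines how much the passage from (1) to (2) can cost. On (1), each major iterate minimizes $f$ on the affine hull of a face, so a strictly convex program has at most $2^m$ distinct major iterates. On (2), a method that keeps all its columns stops within $2^m$ major cycles, because it never generates a vertex twice. The algorithms just named, however, delete columns. Their finiteness proofs count sets of vertices, and this gives only the bound $2^{m^2}$.

We show that this bound is sharp up to the constant in the exponent. There are strictly convex programs with $O(n)$ variables and constraints, and data of length polynomial in $n$, which require $2^{n^2}$ major cycles from the usual starting vertex. On these programs it would be much faster to solve one linear system for every face. Some single vertex is generated and deleted $2^{n^2-O(n)}$ times.

Implementations often keep an idle column for a while before deleting it (see, e.g., Ref. 6). This does not remove the difficulty. With exact master solutions, our bound holds even if a column may remain idle for $2^n$ cycles.

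The closest earlier results are singly exponential. De Loera, Haddock and Rademacher (Ref. 7) gave an exponential example for Wolfe's algorithm with a modified insertion rule. Disser and Mosis (Ref. 8) gave one for the original rule, which is the rule studied here. Both papers use explicit lists of points. A list of $N$ points allows at most $2^N$ working sets, and it enters (1) as a simplex with $N$ inequalities. Such examples therefore cannot exceed $2^m$ cycles.

In our example, the working set stores a counter with $n$ digits, each taking $2^n$ or more values. A digit is stored as a vertex of a polygon. Separate polygons for the $n$ digits would need about $n^2$ inequalities. The main task is to make all the digits share the same two polygons without disturbing one another.

Several ingredients are known. Nesting one long path inside another, and steering the pricing rule by scaling columns, go back to Klee and Minty (Ref. 9). Simulating linear programming pivots through a quadratic penalty is the idea of Ref. 8; we need a version for implicitly given columns and delayed deletion. The short description of the polygons uses the reflection technique of Refs. 10 and 11. The cuts of Section 5 are related to the lexicographic inequalities of Ref. 12.

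Section 2 describes the algorithms and states the main theorem. Section 3 reduces the problem to the construction of a system of linear inequalities. Section 4 builds the counter, and Section 5 adds a device that makes idle columns expire. Section 6 describes the resulting polytope by $O(n)$ constraints and completes the proof. The Appendix deals with the starting vertex.

## 2. SIMPLICIAL DECOMPOSITION WITH COLUMN DELETION

The following scheme depends on an integer $L\ge0$, called its *patience*. Arithmetic is exact.

**Step 0** (Initialization). Choose a vertex $x^0$ of $X$. Set $V_0=\{x^0\}$ and $t=0$.

**Step 1** (Column Generation). Find a vertex $v^t$ minimizing $v^T\nabla f(x^t)$ over $X$. If $(v^t-x^t)^T\nabla f(x^t)=0$, stop.

**Step 2** (Master Problem). Choose $V_{t+1}\subseteq V_t\cup\{v^t\}$ and a minimizer $x^{t+1}$ of $f$ on $\operatorname{conv}V_{t+1}$, written as a convex combination of $V_{t+1}$, such that $f(x^{t+1})<f(x^t)$. If $L\ge1$, then $x^{t+1}$ must also minimize $f$ on $\operatorname{conv}(V_t\cup\{v^t\})$. Increase $t$ by one and go to Step 1.

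**Deletion Rule.** No vertex may belong, with weight zero, to $L+1$ consecutive sets $V_t,\dots,V_{t+L}$.

One pass through Steps 1 and 2 is a *major cycle*. All choices left open, including the resolution of ties, are arbitrary.

**Remark.** The algorithms of Von Hohenbalken and Wolfe end each major cycle with a smaller objective value, at an affine minimizer whose weights are positive. They therefore have patience 0, however their minor cycles are carried out. By Ref. 1, the same is true of the Van de Panne-Whinston method on (2).

**Theorem 2.1.** (a) If $X$ is a polytope with $m$ inequalities, the scheme performs at most $2^{m^2}$ major cycles.

(b) For every $n\ge1$ there is a strictly convex program (1) with a bounded feasible set, $O(n)$ variables and constraints, and rational data of length polynomial in $n$, which has the following property. Every execution of the scheme with patience $L\le2^n$, started at the vertex of least objective value, performs at least $2^{n^2}$ major cycles.

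**Proof of (a).** We may assume $\dim X\ge1$. Each $x^t$ lies in the convex hull of at most $\dim X+1\le m$ members of $V_t$, and it minimizes $f$ there. Since $f(x^t)$ decreases strictly, no such set serves twice. Finally, $X$ has at most $2^m$ vertices. Q.E.D.

The rest of the paper proves (b).

## 3. RANKED SYSTEMS AND THEIR QUADRATIC PROGRAMS

A *ranked system* consists of an objective $w^Ty$ to be minimized over $y\in R^d$, and finitely many inequalities

$$s_a(y)=\nu_a^Ty-\beta_a\ge0,$$

divided into linearly ordered *classes*. We call $s_a(y)$ the *slack* of $a$. A *multiplier vector* for a set $\Pi$ of inequalities is a vector $\lambda\ge0$ with $\sum_{a\in\Pi}\lambda_a\nu_a=w$. The set $\Pi$ is *bounded* if it has one. We assume:

- **(A1)** Some point satisfies all the inequalities strictly.
- **(A2)** The normals $\nu_a$ of every bounded set span $R^d$.

The *value* of a bounded set $\Pi$ is the minimum of $w^Ty$ subject to $\Pi$. The minimizer $y(\Pi)$ is unique, because the support of an optimal multiplier vector is bounded and is tight at every minimizer. Hence, for bounded sets $\Pi'\subseteq\Pi$,

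$$y(\Pi')=y(\Pi)\ \text{ if the two values agree, or if } y(\Pi')\text{ satisfies }\Pi. \tag{3}$$

A *run* is a sequence of bounded sets $\Pi_0,\dots,\Pi_N$, with points $y^t=y(\Pi_t)$ and *entering* inequalities $a_t\notin\Pi_t$ $(t<N)$, such that:

- **(R1)** At $y^t$, the slack of $a_t$ is nonpositive and is least in its class, and no inequality of an earlier class is violated.
- **(R2)** $\Pi_{t+1}\subseteq\Pi_t\cup\{a_t\}$, $w^Ty^{t+1}\ge w^Ty^t$, and $y^{t+1}$ satisfies $a_t$.
- **(R3)** $y^N$ satisfies all the inequalities.

The run has *patience* $L$ if, for $t\ge L$, no member of $\Pi_t$ is strictly satisfied at all of $y^{t-L},\dots,y^t$. When $L\ge1$ we also require $y^{t+1}=y(\Pi_t\cup\{a_t\})$ for every $t<N$.

A *cone for the system* is a polyhedral cone $\mathcal C$ in a nonnegative orthant, together with a matrix $B$, a vector $b$, and one linear function for each class. The extreme rays of $\mathcal C$ must have generators $g_a$, indexed by the inequalities, with

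$$Bg_a=\nu_a,\qquad b^Tg_a=\beta_a.$$

The function of a class must equal 1 on the generators of that class and 0 on the others.

We call a rational number *short* if its length is polynomial in the size of the construction at hand. We shall use the following consequence of Cauchy's root bound. Given any collection of polynomials in one variable, with polynomially bounded degrees and uniformly short coefficients, there is a short $\mu_0>0$ such that each of them has constant sign on $(0,\mu_0]$.

**Theorem 3.1.** Suppose that a ranked system satisfies (A1) and (A2), has a bounded first class, and has a cone $\mathcal C$, all data being rational. Then there are $\mu>0$ and $\pi$, of length polynomial in that of $w$ and the data of the cone, such that

$$X=\{x\in\mathcal C:\pi^Tx\le1\},\qquad f(x)=-b^Tx+\frac{\|Bx-w\|^2}{2\mu}+\frac\mu2\|x\|^2 \tag{4}$$

have these properties. The set $X$ is a polytope, and $0$ is its only vertex of least objective value. Every execution with patience $L$ started at $0$ has a final segment that corresponds, cycle by cycle, to a run with patience $L$ whose first set lies in the first class.

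For the proof, let $x(\Pi)$ denote the minimizer of $f$ on the cone generated by $\{g_a:a\in\Pi\}$. We need one lemma.

**Lemma 3.2.** Let $\mu\downarrow0$. If $\Pi$ is not bounded, then $f(x(\Pi))\to+\infty$. If $\Pi$ is bounded, then

$$f(x(\Pi))\to-w^Ty(\Pi),\qquad g_a^T\nabla f(x(\Pi))\to s_a(y(\Pi))\quad\text{for every }a.$$

**Proof.** Let $\hat y$ be as in (A1). For $x=\sum_{a\in\Pi}\lambda_ag_a$,

$$f(x)=\sum_a\lambda_as_a(\hat y)-w^T\hat y+\frac{\|Bx-w-\mu\hat y\|^2}{2\mu}+\frac\mu2\big(\|x\|^2-\|\hat y\|^2\big).$$

If $\Pi$ is not bounded, $w$ has positive distance from the cone of its normals. This gives the first assertion.

If $\Pi$ is bounded, a fixed multiplier vector shows that $f(x(\Pi))$ is bounded above. The identity then shows that the coefficients $\lambda$ of $x(\Pi)$ stay bounded and that $Bx(\Pi)\to w$. Pass to any sequence along which $\lambda$ converges. The limit is a multiplier vector, so the normals in its support span $R^d$.

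Put $y_\mu=(Bx(\Pi)-w)/\mu$. Then

$$g_a^T\nabla f(x(\Pi))=s_a(y_\mu)+O(\mu).$$

The left side is nonnegative on $\Pi$, and it is eventually zero on the support of the limit. Hence $y_\mu$ converges to a point satisfying $\Pi$ and complementary to the limit multipliers. This point is $y(\Pi)$, and both limits follow. Q.E.D.

**Proof of Theorem 3.1.** Call the numbers $g_a^T\nabla f$ *derivatives*. By Carathéodory's theorem, $x(\Pi)$ minimizes $f$ on the linear span of some linearly independent generators from $\Pi$. For any independent set of generators, the coefficients, objective value and derivatives of the minimizer on its span are rational functions of $\mu$. They have polynomial degree and short coefficients, and their signs decide whether this minimizer is $x(\Pi)$.

We can therefore fix one short $\mu$ for which every strict inequality between limits in Lemma 3.2 already holds. We use this for comparisons of two objective values, of two derivatives, and of a derivative with zero.

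All points $x(\Pi)$ are now short, and the level set $\{f\le f(0)\}$ lies in a ball of short radius. Give the classes short weights $\omega_1>\omega_2>\cdots>0$, and let $\pi^Tx$ be the sum of the class functions, each divided by its weight. The vertices of $X$ are $0$ and the points $v_a=\omega g_a$, where $\omega$ is the weight of the class of $a$.

Take the last weight so large that $\pi^Tx<1$ on the level set. Then $0$ is the only best vertex. Take the ratios of consecutive weights so large that, at every $x(\Pi)$, a negative $v_a^T\nabla f$ is smaller than $v_{a'}^T\nabla f$ for all $a'$ in later classes.

Consider an execution from $0$. Its iterates lie in the level set, so the vertex $0$ always has positive weight. If $\Pi_t$ indexes the other members of $V_t$, it follows that $x^t=x(\Pi_t)$ and $(x^t)^T\nabla f(x^t)=0$. Step 1 thus selects an index $a_t$ of least derivative in the earliest class containing a negative derivative. It stops only when no derivative is negative. We have $a_t\notin\Pi_t$, and $a_t\in\Pi_{t+1}$ because $f$ decreases.

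Let $t_0$ be the first time at which the first class has no negative derivative. Then $\Pi_{t_0}$ lies in that class, and $x^{t_0}$ minimizes $f$ on the cone of the whole class. By the choice of $\mu$, the sets $\Pi_t$ with $t\ge t_0$ are bounded and satisfy (R1)-(R3). If $L\ge1$, the sets $\Pi_{t+1}$ and $\Pi_t\cup\{a_t\}$ have equal values, and hence equal minimizers by (3).

Finally, suppose that $a\in\Pi_t$ is strictly satisfied at $y^{t-L},\dots,y^t$, where $t-L\ge t_0$. It did not enter at any of these times, so it belongs to $\Pi_{t-L},\dots,\Pi_t$. Its derivative is positive at these times, so its weight is zero. This contradicts the Deletion Rule. Q.E.D.

## 4. THE COUNTER

Let $h\ge1$, and let $K$ be a power of 2 exceeding a sufficiently large absolute constant. In this section, the constants in $O(\cdot)$ are absolute. Logarithms are to base 2. Put

$$\delta=K^{-2},\quad\kappa=K^{-3},\quad\eta=K^{-4},\quad D=K^{10},\quad H=D^{5h},\quad M_i=H^{2(h-i+1)}\ \ (0\le i\le h).$$

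Define

$$G_0=\{\tfrac12+j\kappa:\ j=0,\dots,K^3-1\},\qquad G_k=G_{k-1}\cup\{D^{2^k-1}/\tau:\tau\in G_{k-1}\}, \tag{5}$$

and let $G=G_{\lceil\log h\rceil}$. By induction, $G_k$ is a union of sets of the form $D^eG_0$ or $D^e/G_0$, one for each $e=0,\dots,2^k-1$. Hence, for $1\le i\le h$, the set $\Theta_i=G/D^{h-i}$ lies in $(0,D^{2h}]$, and every number in $[0.9,1.1]$ is within $2\kappa$ of it.

The *counter* is a ranked system with *levels* $0,\dots,h$. Level 0 has one variable $p_0$, and we set $q_0=0$. Level $i\ge1$ has three variables $u_i,p_i,q_i$. Write

$$P_i=\sum_{j=1}^hD^{i-j}p_j,\quad Q_i=\sum_{j=1}^hD^{i-j}q_j,\quad\rho_i=\sum_{j=0}^{i-1}\frac{M_j}{H}(p_j+q_j),\quad r_i=\tfrac12-\delta-u_i.$$

We omit the index $i$ when it is clear. Level $i\ge1$ has four classes, namely the following four rows, in this order. Here $\theta$ ranges over $\Theta_i$, and a slack is the left side minus the right side.

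$$\begin{array}{ll}
I_p:\ Mp\ge0, & I_q:\ Mq\ge0;\\[2pt]
J_p:\ Mp\ge\kappa(r-q), & J_q:\ Mq\ge\kappa(r-p);\\[2pt]
R_p(\theta):\ u\ge Mp+\theta P-\theta^2/2-\rho,\quad & R_q(\theta):\ u\ge Mq+\theta Q-\theta^2/2-\rho;\\[2pt]
S:\ u\ge(M+1)p-\tfrac12, & F:\ u\ge\tfrac14-p_{i-1}.
\end{array}$$

The classes of level $h$ come first, then those of level $h-1$, and so on. Last come the two classes of level 0, first $U_1:\ p_0\le1$ and then $U_0:\ p_0\le0$.

The objective is

$$w^Ty=-W_0p_0+\sum_{i=1}^hW_i(u_i+\eta_ip_i+\eta_i'q_i),\qquad K^{-5i}\le W_i\le2K^{-5i},\quad\eta\le\eta_i,\eta_i'\le2\eta.$$

Within these ranges, choose $w$ outside every proper subspace spanned by normals and unit vectors. A short choice exists. Indeed, these subspaces lie in $2^{\mathrm{poly}(h,\log K)}$ hyperplanes, and a grid with more points on each side than there are hyperplanes is not covered by them. Thus (A2) holds. For (A1), take $p_0=-1$, $p_i=q_i=1$, and all $u_i$ large.

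Call the inequalities other than $R_p(\theta)$ and $R_q(\theta)$ *plain*. There are $6h+2$ of them. The *tag* of a point is the set of plain inequalities tight at it.

A *state* of a level $i\ge1$ is one of the following sets.

| State | Inequalities |
|---|---|
| $\mathrm{hold}_p(\theta)$ | $R_p(\theta),\ I_p,\ J_p$ |
| $\mathrm{grip}_p(\theta,\theta')$ | $R_p(\theta),\ R_q(\theta'),\ J_p$ |
| $\mathrm{pass}_p(\theta')$ | $R_q(\theta'),\ I_q,\ J_p$ |
| rest | $F,\ J_p,\ J_q$ |
| wind | $F,\ S,\ J_p$ |

We require $\theta,\theta'\in[1-1/K,1]$, and in a grip also $\delta/3\le\theta-\theta'\le2\delta$. The states $\mathrm{hold}_q$, $\mathrm{grip}_q$ and $\mathrm{pass}_q$ are obtained by exchanging $p$ and $q$. Our calculations for the first three states apply to these mirror images as well.

In $\mathrm{hold}_p$ and $\mathrm{grip}_p$, the inequality $S$ may replace $R_p(\theta)$, with $\theta$ read as 1. The state $\{S,I_p,J_p\}$ is called *ready*. At level 0, the set $\{U_1\}$ counts as $\mathrm{hold}_q$, and $\{U_0\}$ counts as a grip.

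A *configuration* consists of one state for each level, such that for some *active* level $i$:

- the levels $j<i$ are in grips;
- level $i$ is in a hold, a grip or a pass;
- the levels $j>i$ are at rest, except that level $i+1$ may be in wind or ready when level $i$ is in $\mathrm{hold}_q$.

The *initial configuration* has $U_1$ at level 0, level 1 ready, and the other levels at rest. A run is *tidy* if it starts from the initial configuration and if, whenever $y^{t-1}$ and $y^t$ have different tags, every member of $\Pi_t$ is tight at $y^t$.

**Theorem 4.1.** Every tidy run of the counter has at least $(K/4)^h$ steps.

The number $\theta$ is the digit stored by a level. It is passed back and forth between $R_p$ and $R_q$, losing about $\delta$ each time, and every round trip restarts the next level. The next three lemmas verify this description.

**Lemma 4.2.** (a) Every configuration has a strictly positive multiplier vector.

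(b) Fix grips for the levels $0,\dots,i-1$. Let $\Sigma$ consist of these grips and all inequalities of the levels $i,\dots,h$. Then every multiplier vector for $\Sigma$ is positive on all members of the grips.

**Proof.** Consider a level $j\ge1$ whose multipliers are supported on a state. Divide them by $W_j$ and denote the results by brackets, writing $[R_p]$ also for the multiplier of $S$. The equations for $u_j,p_j,q_j$ are

$$\begin{aligned}
[R_p]+[R_q]+[F]+\kappa([J_p]+[J_q])&=1,\\
M([I_p]+[J_p])+\kappa[J_q]-(M+\theta)[R_p]&=\varphi,\\
M([I_q]+[J_q])+\kappa[J_p]-(M+\theta')[R_q]&=\psi.
\end{aligned} \tag{6}$$

Here $\varphi$ and $\psi$ equal $\eta_j$ and $\eta_j'$ plus the following contributions from multipliers $\lambda$ of other levels $k$:

- $R_p(\theta)$ adds $\lambda\theta D^{k-j}/W_j$ to $\varphi$, and $R_q(\theta)$ adds the same expression to $\psi$.
- If $k>j$, each $R$-inequality also adds $-\lambda M_j/(HW_j)$ to both $\varphi$ and $\psi$.
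- If $k=j+1$, the inequality $F$ adds $-\lambda/W_j$ to $\varphi$.

By the equation for $u_k$, the $R$-, $S$- and $F$-multipliers of any level $k$ total at most $W_k$. In both (a) and (b), the levels $k<j$ use only values $\theta\le1$. These levels and $F$ therefore contribute $O(K^{-5})$ in all. For $k>j$ we have $\theta D^{k-j}\le D^{3h}\le M_j/H$, so the net contribution of the $R$-inequalities of these levels lies in $[-M_j/H,0]$. Consequently

$$-M/K\le\varphi,\psi\le3\eta. \tag{7}$$

If no level $k>j$ uses an $R$-inequality, then moreover

$$\eta/2\le\varphi,\psi\le3\eta. \tag{8}$$

In a configuration, (8) applies to every level that is not in a grip.

For each state, (6) has a unique solution. Using (7) for a grip and (8) otherwise, we find:

- $\mathrm{hold}_p$: $\kappa[J_p]=\psi$, and $[R_p],[I_p]=1+O(1/K)$.
- $\mathrm{grip}_p$: $[R_p],[J_p]=1+O(1/K)$, and $(M+\theta')[R_q]=\kappa[J_p]-\psi$.
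- $\mathrm{pass}_p$: $M[J_p]=\varphi$, and $[R_q],[I_q]=1+O(1/K)$.
- rest: $(M^2-\kappa^2)[J_p]=M\varphi-\kappa\psi$, symmetrically for $[J_q]$, and $[F]=1+O(1/K)$.
- wind: $\kappa[J_p]=\psi$, $(M+1)[R_p]=M\psi/\kappa-\varphi$, and $[F]=1+O(1/K)$.

All these multipliers are positive, since $\eta=\kappa/K$. The multiplier at level 0 is $W_0$ plus nonnegative terms. This proves (b).

For (a), start from arbitrary nonnegative values for the $R$-, $S$- and $F$-multipliers of the configuration, with total at most $W_k$ at each level $k$. Compute $\varphi$ and $\psi$ from them and solve (6) at every level. The solutions are positive, and they obey the same bounds on the totals. A fixed point of this continuous map exists by Brouwer's theorem and gives the required vector. Q.E.D.

A configuration has $3h+1$ members, as many as there are variables. By Lemma 4.2(a) and (A2), its normals form a basis. Its minimizer is the point where all its members are tight, which we call its *point*.

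**Lemma 4.3.** At the point of a configuration, each level $i\ge1$ satisfies the following, according to its state:

- $\mathrm{hold}_p(\theta)$: $p=0$, $u=-\theta^2/2+O(\kappa)$, and $q=r=\theta+(1-\theta)^2/2-\delta+O(\kappa)$.
- $\mathrm{grip}_p$: $0<Mp=O(\kappa)$ and $-1<Mq<0$.
- $\mathrm{pass}_p$: $0<Mp=O(\kappa)$, $q=0$, and $r\ge0.9$.
- rest: $u=\frac14-p_{i-1}\ge-1$ and $0<Mp=Mq=O(\kappa)$.
- wind: $u\ge-1$, $-1<Mp<0$, and $0<q\le K^3$.

If the levels $j<i$ are in grips, then $\rho$, $P-p$ and $Q-q$ are $O(\kappa)$.

**Proof.** Assign to each level $j\ge1$ a box for $(p_j,q_j)$:

- in $\mathrm{hold}_p$, take $p=0$ and $0.9\le q\le1.1$, and in $\mathrm{hold}_q$ take the mirror image;
- in wind, take $|p|\le1/M$ and $0\le q\le K^3$;
- in all other states, take $|p|,|q|\le1/M$.

The variable $p_0$ is 1 or 0, according to its state. Suppose that the other levels lie in their boxes, and solve the three equations of level $i$.

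If the levels $j<i$ are in grips, then $|\rho|\le2h/H$, while $P-p$ and $Q-q$ are $O(hD^h/H^2+K^3/D)$. All three are $O(\kappa)$. This case covers every level whose state contains an $R$-inequality. The equation $R_p(\theta)$ then reads

$$u=(M+\theta)p-\theta^2/2+O(\kappa),$$

where the error term does not involve the variables of level $i$. The equation $R_q(\theta')$ is similar, and $S$ has this form with $\theta=1$.

In $\mathrm{hold}_p$ we get $p=0$ and $q=r=\frac12-\delta+\theta^2/2+O(\kappa)$, as stated. In $\mathrm{pass}_p$ we get $q=0$, $r=1+O(1/K)$ and $Mp=\kappa r$.

In $\mathrm{grip}_p$, the matrix of the system in $(u,Mp,Mq)$ is within $O(\kappa)$ of a fixed nonsingular matrix. Its solution has $u=-\theta^2/2+O(\kappa)$ and

$$Mp=\kappa(r-q)=\kappa(1+O(1/K)),\qquad(M+\theta')q=-(\theta^2-\theta'^2)/2+O(\kappa).$$

The last quantity is negative and is $O(\delta)$, because $\delta/3\le\theta-\theta'\le2\delta$.

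At rest, $r=\frac14-\delta+p_{i-1}\in[0.2,1.4]$ and $p=q=\kappa r/(M+\kappa)$. In wind, $p_{i-1}\in[0.9,1.1]$, so $(M+1)p=\frac34-p_{i-1}\in[-0.35,-0.15]$, and $q=r-Mp/\kappa$.

In each case the solution has the stated properties and lies in its own box. By Brouwer's theorem, the equations of all levels have a common solution in the boxes. It is the point of the configuration. Q.E.D.

We now identify the entering inequality. The transitions will be

$$\text{rest}\xrightarrow{\,S\,}\text{wind}\xrightarrow{\,I_p\,}\text{ready}, \tag{9}$$

$$\mathrm{hold}_p(\theta)\xrightarrow{R_q(\theta')}\mathrm{grip}_p(\theta,\theta')\xrightarrow{\,I_q\,}\mathrm{pass}_p(\theta')\xrightarrow{\,J_q\,}\mathrm{hold}_q(\theta'), \tag{10}$$

and the mirror image of (10).

**Lemma 4.4.** Consider the point of a configuration with active level $i$.

(a) Suppose that level $i$ is in $\mathrm{hold}_q$ and level $i+1$ is at rest or in wind. Then (R1) selects the inequality of level $i+1$ shown in (9), and this inequality is violated.

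(b) In every other case, all inequalities of the levels $j>i$ outside the configuration are strictly satisfied. If $i\ge1$, then (R1) selects a violated inequality of level $i$ as shown in (10) or its mirror image. In a hold, the selected $\theta'$ satisfies $\delta/3\le\theta-\theta'\le2\delta$.

**Proof.** The slack of any $R$-inequality of a level $j>i$ is at least

$$u_j-M_j\max(p_j,q_j)-D^{3h}\sum_{k\ge1}(|p_k|+|q_k|)+\rho_j. \tag{11}$$

If level $i$ is in a grip or a pass, then $|p_k|,|q_k|\le1/M_k$ for every $k$, and (11) is $\frac14+O(\kappa)$. If level $i$ is in a hold, then

$$\rho_j\ge0.9M_i/H-1\ge0.9HM_j-1,$$

while the other terms of (11) total at least $-1-K^3M_j-H$. In both cases (11) is positive.

Next consider the plain inequalities of a level $j>i$.

- At rest, $I_p$ and $I_q$ are strict, and $S$ has slack $\frac34-p_{j-1}+O(\kappa)$. This is negative if level $j-1$ is in $\mathrm{hold}_q$, and positive otherwise.
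- In wind, $I_p$ is violated and $I_q$ is strict.
- In the ready state, $I_q$ is strict and $J_q$ has slack $(M-\kappa)q>0$. The slack of $F$ is $p_i-\frac34>0$, since here $j=i+1$ and level $i$ is in $\mathrm{hold}_q$.

This proves (a) and the first assertion of (b).

It remains to examine level $i$. In $\mathrm{grip}_p$, $I_p$ is strict and $I_q$ is violated. In $\mathrm{pass}_p$, $I_p$ is strict and $J_q$ has slack $-\kappa(r-p)<0$.

In $\mathrm{hold}_p(\theta)$, both $I_q$ and $J_q$ are strict. Every $R_p$-inequality has slack at least $u+\rho-P^2/2\ge-1$. The slack of $R_q(\theta')$ is

$$u+\rho-Mq-Q^2/2+(\theta'-Q)^2/2.$$

It is least when $\theta'$ is a point of $\Theta_i$ nearest to $Q$, and it is then below $-M/2$. For any such point, Lemma 4.3 gives

$$\theta-\theta'=\delta-(1-\theta)^2/2+O(\kappa).$$

Since $(1-\theta)^2\le\delta$, this lies in $[\delta/3,2\delta]$. Q.E.D.

In particular, at the point of the initial configuration, $U_0$ is violated and every other inequality outside the configuration is strict. There we use the transition $\{U_1\}\to\{U_0\}$.

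**Proof of Theorem 4.1.** We first establish two facts about a tidy run.

(i) *Suppose that $\Pi_t$ is a configuration and that the indicated transition leads to a configuration $\Pi'$. Then $\Pi_{t+1}=\Pi'$.*

The run does not end at $t$, since an inequality is violated. The solutions of $\sum\lambda_a\nu_a=w$ supported on $\Pi_t\cup\{a_t\}$ form a line. By Lemma 4.2(a), its nonnegative part is the segment joining the positive multiplier vectors of $\Pi_t$ and $\Pi'$. So the only bounded subsets are $\Pi_t$, $\Pi'$ and their union.

An optimal multiplier vector for the union can be taken at an end of this segment. As $y^t$ violates $a_t$, the union has minimizer $y(\Pi')$. By (R2), $y^{t+1}=y(\Pi')$.

The entering inequality is not tight at $y^t$. The leaving one is not tight at $y^{t+1}$, since $y^{t+1}\ne y^t$. In every transition at least one of the two is plain, so the tag changes. Tidiness now gives $\Pi_{t+1}=\Pi'$.

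(ii) *Suppose that $\Pi_t$ is a configuration in which the levels $0,\dots,i-1$ are in grips, where $i\ge1$. Let $\Pi^*$ be the configuration with the same grips and with the levels $i,\dots,h$ at rest. Then the run reaches $\Pi^*$.*

Let $\Sigma$ be as in Lemma 4.2(b). By Lemma 4.4(b), $y(\Pi^*)=y(\Sigma)$, and $\Pi^*$ is exactly the set of members of $\Sigma$ tight there. By Lemma 4.2(b), every bounded subset of $\Sigma$ contains the grips.

Suppose that the current set lies in $\Sigma$ and its minimizer is not $y(\Sigma)$. By (3), this minimizer violates an inequality of one of the levels $i,\dots,h$. Hence the run continues, and by (R1) the next set again lies in $\Sigma$. Since the run is finite, it arrives at $y(\Sigma)$.

The grips are tight throughout, and the other members of $\Pi^*$ are plain. No previous point of this segment can therefore have the tag of $y(\Sigma)$. By tidiness, the set on arrival is $\Pi^*$.

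Now suppose that level $i\ge1$ is active and ready. We show, by downward induction on $i$, that the run goes on to the configuration $\Pi^*$ of (ii) through at least $(K/4)^{h-i+1}$ steps.

Call the six transitions of (10) and its mirror image a *round*. A round lowers $\theta$ by at most $4\delta$. During the first $K/4$ rounds, $\theta$ therefore stays in $[1-1/K,1]$, so the transitions lead to configurations and (i) applies. For $i=h$, these rounds and (ii) prove the claim.

Let $i<h$. In each round, when level $i$ reaches $\mathrm{hold}_q$, level $i+1$ passes through (9) and becomes ready. Level $i$ then moves to $\mathrm{grip}_q$, which makes level $i+1$ active. By induction, after at least $(K/4)^{h-i}$ steps the levels $j>i$ are at rest, with level $i$ in the same grip. The round is then completed. After $K/4$ rounds, (ii) finishes the induction step.

The first step of the run replaces $U_1$ by $U_0$ and makes level 1 active and ready. The theorem follows. Q.E.D.

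## 5. THE DELAY

We now enlarge the counter so that every change of tag is followed by a long pause. Let $\ell\ge1$. Let $s_1,\dots,s_k$ be the slacks of the plain inequalities, where $k=6h+2$, and let $y$ denote the vector of counter variables.

Add the *box* inequalities $-\Gamma_0\le y_j\le\Gamma_0$. Choose $\Gamma_0$ so large that every point determined by $3h+1$ independent counter inequalities lies strictly inside the box. The counter and box inequalities together are called *old*. They satisfy (A2), by the choice of $w$.

Choose $\Gamma>2\cdot5^\ell$ so large that, at every point determined by $3h+1$ independent old inequalities, each $s_j$ is zero or at least $1/\Gamma$ in absolute value. By Cramer's rule, $\Gamma_0$ and $\Gamma$ may be taken short.

Introduce new variables, in the order

$$e_1,z_1,\dots,e_k,z_k,\ z_{k+1},\dots,z_{k+\ell}.$$

The *gates* are the inequalities

$$e_j\ge s_j(y),\quad e_j\ge-s_j(y),\quad z_j\ge1-\Gamma e_j\quad(j\le k),\qquad z_j\ge0\quad(j\le k+\ell).$$

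For $k<j\le k+\ell$ and $\sigma\in\{0,1\}^{j-1}$, the *cut* $(j,\sigma)$ is

$$z_j\ge1-\sum_{i<j}\gamma_i\big(\sigma_i(1-z_i)+(1-\sigma_i)z_i\big), \tag{12}$$

where $\gamma_i=\Gamma$ for $i\le k$ and $\gamma_i=2$ for $i>k$. The cut *carries* the tag whose incidence vector is $(\sigma_1,\dots,\sigma_k)$. Each gate or cut bounds one new variable from below in terms of earlier variables.

The first class of the *extended system* consists of the box and the gates. Next come the cuts, with one class for each $j$, in the order $j=k+\ell,\dots,k+1$. The classes of the counter follow. The objective is $w^Ty$ plus, for each $i$, the $i$th new variable multiplied by $\epsilon^i$. The number $\epsilon>0$ is fixed in Lemma 5.2.

**Theorem 5.1.** Every run of the extended system with patience $L<2^\ell$, whose first set lies in the first class, has at least $(K/4)^h$ steps.

The proof uses two lemmas. Write $\Pi^\circ$ for the set of old inequalities in $\Pi$.

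**Lemma 5.2.** There is a short $\epsilon>0$ for which the following hold.

(a) A set $\Pi$ is bounded if and only if $\Pi^\circ$ is bounded and $\Pi$ contains a lower bound for every new variable.

(b) At the minimizer of a bounded set $\Pi$, we have $y=y(\Pi^\circ)$, and each new variable equals the largest of its lower bounds in $\Pi$.

(c) For bounded $\Pi$ and $\Pi'$, if $\Pi^\circ$ has smaller value than $\Pi'^\circ$, then $\Pi$ has smaller value than $\Pi'$.

**Proof.** First let $\epsilon$ tend to zero. If $\Pi^\circ$ is not bounded, take a recession direction in $y$ along which $w^Ty$ decreases. If some new variable has no lower bound, take the direction that decreases that variable. In either case, increase the later variables in turn until the direction respects all of $\Pi$. The resulting direction does not depend on $\epsilon$, and it lowers the objective for small $\epsilon$.

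Conversely, suppose that both conditions in (a) hold. Take an optimal basis of $\Pi^\circ$; its multipliers are positive by (A2). Add a largest lower bound for each new variable in turn. This gives a block triangular basis whose point satisfies $\Pi$. The multiplier belonging to the $i$th new variable is $\epsilon^i(1+O(\epsilon))$, and the old multipliers change by $O(\epsilon)$. All are positive for small $\epsilon$.

This proves (a) and (b) for small $\epsilon$, and (c) follows. All three statements are decided by signs of polynomials in $\epsilon$ obtained from Cramer's rule. Hence one short $\epsilon$ serves for all sets. Q.E.D.

By (a), the extended system satisfies (A2) and its first class is bounded. It also satisfies (A1): take a strictly feasible $y$ near the optimum of the counter, and then take the new variables large, one after another.

Fix a run as in Theorem 5.1, and let $y^t$ now denote the counter part of its minimizer. Call a time $t$ *marked* if $a_t$ is a counter inequality or $t$ is the last time. At a marked time, the box, the gates and the cuts are all satisfied.

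**Lemma 5.3.** Let $t$ be a marked time. Suppose that it is the first one, or that the tag of $y^t$ differs from the tag at the previous marked time. Then every member of $\Pi_t^\circ$ is tight at $y^t$.

**Proof.** For $L=0$ this follows from the definition of patience. Let $L\ge1$. We argue by induction over the marked times, and we prove in addition that at every marked time $t$, all cuts in $\Pi_t$ carry the tag of $y^t$.

Consider first any time at which the first class is satisfied. By Lemma 5.2(b), $e_j=|s_j(y)|$, and $(z_1,\dots,z_k)$ is the incidence vector of the tag. Inductively, each later $z_j$ is 0 or 1. Indeed, the right side of (12) equals 1 for the *matching* cut, which has $\sigma=(z_1,\dots,z_{j-1})$, and is negative for the other cuts. Thus $z_j=1$ exactly when the matching cut is in the current set.

Cuts can enter only at such times. By (R1), an entering cut is the matching cut for the largest $j>k$ with $z_j=0$.

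Let $t$ be marked. Let $t'\le t$ be the first time after the previous marked time at which the first class is satisfied; if there is no previous marked time, count from time 0. No cut enters in this interval before $t'$.

From $t'$ to $t$, the variables $y,e_1,z_1,\dots,e_k,z_k$ remain constant. This follows from Lemma 5.2(b), because each new minimizer is that of the current set together with the entering inequality. That inequality is either already satisfied or bounds one of the last $\ell$ variables. Hence all cuts entering in this period carry the tag of $y^t$. If the tag is the same as at the previous marked time, the induction step is complete.

Otherwise, no cut in $\Pi_{t'}$ carries the present tag. Assign to the cut $(j,\sigma)$ the integer with the $\ell$ binary digits

$$\sigma_{k+1},\dots,\sigma_{j-1},1,0,\dots,0.$$

Whenever the first class is satisfied, let $Z$ be the integer with digits $z_{k+1},\dots,z_{k+\ell}$. Then $Z$ is either zero or the integer of a cut in the current set that carries the present tag. A cut entering at that time has integer $Z+1$. At time $t$ all cuts are satisfied, so $Z=2^\ell-1$. It follows that

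$$t-t'\ge2^\ell-1\ge L.$$

Therefore $\Pi_t$ contains no inequality that is strictly satisfied at all times from $t'$ to $t$. Since $y$ is constant in this period, the assertion about $\Pi_t^\circ$ follows.

It remains to show that the *foreign* cuts, which carry other tags, are strictly satisfied throughout the period. We prove this by induction on $i=1,\dots,\ell$ for the cuts bounding $z_{k+i}$, together with $|z_{k+i}|\le5^i$.

By the bounds for smaller $i$, every lower bound for $z_{k+i}$ that is not a foreign cut has its right side in $[-5^i,5^i]$. A foreign cut has right side at most $5^i-\Gamma<-5^i$. In particular $z_{k+i}\le5^i$. At time $t'$ we have $z_{k+i}\ge0$. If $z_{k+i}\ge-5^i$ at some time, then the current set contains a lower bound that is not foreign. Since $L\ge1$, the next minimizer satisfies that bound, so again $z_{k+i}\ge-5^i$. This completes both inductions. Q.E.D.

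**Proof of Theorem 5.1.** By (R2) and Lemma 5.2(c), $w^Ty^t$ never decreases. By (3), $y^t$ can therefore change only when an old inequality enters.

Let $t_1$ be the first marked time at which all inequalities other than $U_0$ are satisfied. Then $U_0$ has not entered before $t_1$. By (3) and Lemma 4.4(b), $y^{t_1}$ is the point of the initial configuration.

At the previous marked time, if there is one, $y$ was different. So was its tag, because the initial configuration consists of plain inequalities. Lemma 5.3 shows that $\Pi_{t_1}^\circ$ is the initial configuration.

From then on, inductively, $y^t$ is determined by counter inequalities and lies strictly inside the box, so no box inequality enters. The sets $\Pi_t^\circ$ at the marked times $t\ge t_1$ therefore form a run of the counter. This run is tidy by Lemma 5.3, and Theorem 4.1 applies. Q.E.D.

## 6. THE LOWER BOUND

The extended system has exponentially many inequalities. It remains to generate them by a small cone.

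**Lemma 6.1.** The extended system has a cone with $O(h+\log K+\ell)$ variables and constraints, and data of length polynomial in $h+\log K+\ell$.

**Proof.** We take a product of cones. The extreme rays of a product are those of its factors. Each plain inequality, box inequality and gate receives its own half-line. There are $O(h+\ell)$ of these.

*The inequalities $R_p$.* We first build a cone with a linear map $\xi=(\xi_0,\xi_1,\xi_2)$ that sends its extreme rays bijectively to the rays through $(1,\tau,\tau^2)$, $\tau\in G$. Start with a half-line mapped to the ray through $(1,\frac12,\frac14)$.

A *doubling* adds a variable $\lambda$ and modifies $\xi$ in one of two ways:

$$\begin{array}{ll}
0\le\lambda\le\chi\xi_0-2\xi_1,\qquad & \xi\leftarrow\xi+\lambda(0,1,\chi);\\[2pt]
0\le\lambda\le\chi\xi_0-\xi_2, & \xi\leftarrow\xi+\lambda(-1/\chi,0,1).
\end{array}$$

The upper bound refers to the old $\xi$. Suppose that it is positive on every existing ray. Then a cross-section of the new cone is a prism, so each extreme ray gives exactly two. One keeps its parameter $\tau$. The other has parameter $\chi-\tau$ in the first case and $\chi/\tau$ in the second.

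Apply the first kind with $\chi=1+(2^j-1)\kappa$, for $j=1,\dots,3\log K$. This produces $G_0$. Then apply the second kind with $\chi=D^{2^j-1}$, for $j=1,\dots,\lceil\log h\rceil$. By (5), this produces $G$. At each stage the positivity condition, which is $\chi>2\tau$ or $\chi>\tau^2$ respectively, holds for all existing $\tau$.

Now add variables $\alpha_1,\dots,\alpha_h\ge0$ with $\sum_i\alpha_i=\xi_0$. The section $\xi_0=1$ is the product of a simplex and the previous section. Its vertices correspond to the pairs $(i,\tau)$. To a point of the cone assign the affine function

$$\sum_{i=1}^h\alpha_iD^{2(h-i)}(u_i-M_ip_i+\rho_i)-\xi_1P_h+\xi_2/2.$$

This assignment is linear, so it defines $B$ and $b$ on this factor. Recall that $P_i=P_h/D^{h-i}$. The function assigned to the vertex $(i,\tau)$ is therefore $D^{2(h-i)}$ times the slack of $R_p(\tau/D^{h-i})$ at level $i$. Dividing the vertex by $D^{2(h-i)}$ gives the required generator.

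A second copy of this cone, with $q_i$ and $Q_h$ in place of $p_i$ and $P_h$, gives the inequalities $R_q$.

*The cuts.* Take variables $\alpha_j\ge0$ for $k<j\le k+\ell$, and variables $\zeta_i$ for $i<k+\ell$, subject to

$$0\le\zeta_i\le\sum_{j>i}\alpha_j.$$

The 0-1 points of the section $\sum_j\alpha_j=1$ correspond to the pairs $(j,\sigma)$, with $\zeta=(\sigma,0)$. Every point of the section is an average of them. To see this, choose $j$ with probability $\alpha_j$, and then, for $i<j$, set $\sigma_i=1$ with probability $\zeta_i/\sum_{j'>i}\alpha_{j'}$. So the 0-1 points are exactly the vertices. At such a point, the slack of (12) equals

$$\sum_j\alpha_j\Big(z_j-1+\sum_{i<j}\gamma_iz_i\Big)+\sum_i\zeta_i\gamma_i(1-2z_i),$$

which is linear in $(\alpha,\zeta)$.

The class functions are sums of half-line coordinates and of suitably scaled variables $\alpha$. The number of variables and constraints is $O(h+\log K+\ell)$. Since $\log M_0=O(h^2\log K)$, all data have polynomial length. Q.E.D.

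**Proof of Theorem 2.1(b).** Take $h=n$ and $\ell=n+1$. Let $K$ be the least admissible power of 2 with $K\ge2^{n+2}$. By Lemmas 5.2 and 6.1, Theorem 3.1 applies to the extended system. The program (4) is strictly convex, has $O(n)$ variables and constraints, and has data of polynomial length. By Theorems 3.1 and 5.1, every execution from $0$ with patience $L\le2^n$ has at least $(K/4)^h\ge2^{n^2}$ major cycles. Q.E.D.

The same system gives a result for Dantzig-Wolfe decomposition (Ref. 13) of a linear program

$$\text{minimize }-b^Tx\quad\text{subject to } Bx=w,\ x\in X. \tag{13}$$

Here an iteration adds a vertex of $X$ of most negative reduced cost, solves the restricted master, and deletes columns of weight zero subject to the Deletion Rule. For $L=0$ and a nondegenerate master, this is one simplex pivot.

**Corollary 6.2.** There is a constant $c_0>0$ such that the following holds for all sufficiently large $d$ and all $m\ge d$. There is a program (13), with at most $d$ linking equations and a polytope $X$ with at most $m$ inequalities, and a feasible starting basis, from which Dantzig-Wolfe decomposition with any patience $L\le2^{c_0d}$ takes at least $2^{c_0dm}$ iterations. The data have length polynomial in $m$.

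**Proof.** Take $h=\ell=\lfloor d/c_1\rfloor$ and $\log K=\lfloor m/c_1\rfloor$, for a sufficiently large constant $c_1$. Define $X$ from the cone of Lemma 6.1 by class weights, as in Theorem 3.1. This time choose the weights so that $\pi^Tx<1$ at $x=\sum\lambda_ag_a$ for every basic multiplier vector $\lambda$. Choose their ratios so that, at every $y(\Pi)$, a negative weighted slack is smaller than all weighted slacks of later classes.

For a bounded set $\Pi$, the optimal multiplier vectors form a polytope, by (A1). Its vertices are basic, so $\pi^Tx<1$ on all of it. These vectors therefore give exactly the optimal solutions of the restricted master on $0$ and $\{v_a:a\in\Pi\}$. The vertex $0$ has positive weight in each of them, and the reduced cost of $v_a$ is the weighted slack of $a$ at $y(\Pi)$.

Start from $0$ together with an optimal basis of the first class. The iterations then form a run with patience $L$, and Theorem 5.1 applies. Q.E.D.

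The master of (13) has at most $2^{m(d+1)}$ bases, so the exponent in Corollary 6.2 has the right order for any implementation that does not repeat a basis.

Our polytopes are built for the purpose, and their coefficients vary widely in size. We do not know whether more than $2^{O(m)}$ major cycles can occur when $X$ is a box or a network flow polytope.

## 7. APPENDIX

Theorem 2.1(b) starts from the best vertex. The algorithms in Ref. 1 start instead from a vertex minimizing the linear part $c^Tx$ of the objective. We show that the example can be written so that the two choices agree.

In (4), add the slack variable $x_0=1-\pi^Tx$. Choose a short constant $\gamma$ so that the strictly convex function $f(x)-\pi^Tx+\gamma$ is positive everywhere. Homogenize this function by writing $\pi^Tx+x_0$ for 1. The result is a positive definite quadratic form $\Phi(x,x_0)$, and the objective

$$\pi^Tx+\Phi(x,x_0)$$

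equals $f+\gamma$ on the feasible set. The scheme of Section 2 depends only on the restriction of the objective to that set, so its executions are unchanged. The linear part is now $\pi^Tx$, whose only minimizer on $X$ is $0$.

Homogenizing $f+\gamma$ itself, for a large enough $\gamma$, gives a positive definite form with no linear part. After a linear change of variables this is a least-distance problem, and our starting vertex is its vertex of least norm. The lower bound thus also holds for Wolfe's algorithm with its original starting and insertion rules.
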